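\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Ein}{\mathcal{E}_{\rm in}}
\newcommand{\Eout}{\mathcal{E}_{\rm out}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}

\begin{document}

\title{\bf A Resolution Limit for Conditional Generators Trained by Unbiased Moment Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
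\maketitle

\begin{abstract}
The doubly robust conditional independence test of Zhang, Huang, Yang and Shao trains its generators by minimizing an unbiased estimate of a squared maximum mean discrepancy, from which the diagonal terms are deleted. We ask how accurate a global minimizer of this loss can be when the generator class and the penalty are chosen as favorably as possible. Our lower bounds hold for every class and penalty that do not involve the responses. Consider a binary response with an $s$-H\"older conditional probability, uniform covariates on $[0,1]^d$, and a bandwidth of constant order. Then the Gaussian kernel gives no polynomial rate, and the best rate for the Laplacian kernel is $n^{-\min\{s/(2s+d),\,s/(2d)\}}$ up to logarithms. The new lower bounds concern the error at the training covariates and extend to the population error under an entropy condition. For the Laplacian kernel and $d/4<s<d/2$, restoring the diagonal gives a polynomially faster rate. The test itself can also fail. Over a family of smooth single-index nulls, with finitely supported covariates that vary with $n$, its size tends to one whichever classes and penalties are used. This holds for the Gaussian kernel at every smoothness and for the Laplacian kernel when $d>4s$.
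\end{abstract}

\noindent{\it Keywords:} Conditional Independence Test; Generative Models; Information Gain; Lower Bound; Maximum Mean Discrepancy; U-statistic.

\section{Introduction}

For continuous $Z$, a valid and nontrivial test of $H_0:X\indep Y\mid Z$ needs some knowledge of how $X$ or $Y$ depends on $Z$ \citep{shah}. \citet{zhys} supply this knowledge through two conditional generators. Their test has the correct asymptotic size if the errors in the two conditional mean embeddings are $O(n^{-\alpha_1})$ and $O(n^{-\alpha_2})$, where
\begin{equation}\label{eq:rate}
\alpha_1>0,\qquad \alpha_2>0,\qquad \alpha_1+\alpha_2>1/2 .
\end{equation}
The generators are generative moment matching networks \citep[GMMN,][]{dziugaite,liswersky}. They minimize an estimate of the squared maximum mean discrepancy (MMD) between the joint distributions of the real and the generated pairs. Like the test statistic, this loss is a U-statistic: it omits the terms that pair an observation with itself.

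In a test statistic, deleting the diagonal removes a bias of order $1/n$. We ask what it does to a training loss. Is there some architecture and some regularization under which the resulting generator satisfies \eqref{eq:rate}? It turns out that the deletion creates a limit on accuracy which depends on the kernel for $Z$, and which no choice of architecture or response-free penalty removes.

\subsection{Related literature}

Generalization bounds for moment matching control the joint MMD \citep{dziugaite,alquier}, which is weaker than the error in \eqref{eq:rate}. \citet[Remark 3]{zhys} point out this gap. They expect that the stronger error can also be controlled, and they motivate their method by the adaptivity of networks to low-dimensional structure. \citet{martino} give an error analysis of MMD objectives for conditional generation and note, for a related objective, that the biased and unbiased versions differ uniformly by $O(1/n)$. Our results show that a difference of this order can change the rate of convergence.

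The off-diagonal loss also appears in conditional moment models. \citet{lavergne} prove root-$n$ asymptotics for a finite-dimensional parameter, allowing a fixed bandwidth. The observations closest to ours are those of \citet{mmr}, who show that the weight matrix of the U-statistic is indefinite and therefore work with the V-statistic, and of \citet[Appendix B.2]{lilusong}, who illustrate that the off-diagonal criterion can take lower values near the boundary of the search region. \citet{olivas} discuss the available upper bounds for kernel moment estimators and conjecture that they cannot outperform adversarial estimators. We know of no earlier lower bound that holds simultaneously over model classes and penalties.

A different approach keeps only the diagonal terms. This gives the second estimator of \citet{alquier} and the kernel version of engression \citep{shen}. Rates for network generators trained with losses of this kind are obtained by \citet{chai} and by \citet{zys}, who use them in an extension of the same test. Those results do not cover the GMMN loss.

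\subsection{Our contributions}

We study global minimizers of the penalized GMMN loss for a binary response. The class of generators is arbitrary, so networks of every size are included.

First, for uniform covariates, we bound the error at the training points from below in terms of $\log\det(I+K)$, where $K$ is the kernel matrix of the covariates (Theorem~\ref{th:lower}). The bound remains true if an oracle picks the best of many architectures. With a Gaussian kernel of constant-order bandwidth, it rules out every polynomial rate over every H\"older ball. The same holds for the population error if the class is nonrandom and has entropy $O(n^{1-\epsilon})$.

Second, for the Laplacian kernel, which \citet{zhys} use in their experiments, we show that the bound has the right exponent (Theorem~\ref{th:upper}). Up to logarithms, the minimax rate is attainable if and only if $s\ge d/2$. For $d/4<s<d/2$ it becomes attainable once the diagonal is restored.

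Third, we show that the limit can invalidate the test (Theorem~\ref{th:size}). On suitable finitely supported designs, the error is large even in single-index models with a known index. The size of the test over these models tends to one for the Gaussian kernel, and for the Laplacian kernel if $d>4s$.

None of this contradicts the theorems of \citet{zhys}, which take \eqref{eq:rate} as an assumption. The proofs combine a monotonicity property of the loss with a coupling due to \citet{marton} and the inner-product argument of \citet{chor}.

\subsection{Organization and notations}

Section~\ref{sec:setup} defines the procedures and states the monotonicity property. Section~\ref{sec:theory} gives the main results, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

The symbol $\|\cdot\|$ denotes a Euclidean, Hilbert space or operator norm, and $\|\cdot\|_2$ and $\|\cdot\|_\infty$ denote the norms of functions on $[0,1]^d$. The usual H\"older norm $\|\cdot\|_{C^s}$, $s>0$, dominates $\|\cdot\|_\infty$. For a function $f$, the boldface $\mathbf f$ is the vector $(f(Z_i))_{i\le n}$. We write $\KL$ for Kullback--Leibler divergence and $\mathrm I(\cdot\,;\cdot)$ for mutual information. The positive constants $c$ and $C$ do not depend on $n$ or on the procedure, and may change from line to line.

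\section{Training Conditional Generators by Moment Matching}\label{sec:setup}

\subsection{GMMN procedures}

Let $(X_i,Z_i)_{i\le n}$ be i.i.d.\ with $Z_i\in[0,1]^d$. Let $\cK_X$ and $\cK_Z$ be positive definite kernels with $\cK_Z(z,z)=1$. Put $\varphi(x)=\cK_X(x,\cdot)$ and $K=(\cK_Z(Z_k,Z_\ell))_{k,\ell\le n}$. The target is $g_X(z)=\E[\varphi(X)\mid Z=z]$. A generator $\bG$ with latent noise $\eta$ has the embedding $g_{\bG}(z)=\E\varphi(\bG(\eta,z))$ and the loss
\begin{equation}\label{eq:loss}
\cL_n(\bG)=\sum_{k\ne\ell}K_{k\ell}\,\big\langle \varphi(X_k)-g_{\bG}(Z_k),\ \varphi(X_\ell)-g_{\bG}(Z_\ell)\big\rangle .
\end{equation}
Up to the factor $n(n-1)$, this is criterion (10) of \citet{zhys} averaged over the latent draws. It is also the limit of that criterion as the number of draws grows.

\begin{definition}\label{def:proc}
A \emph{GMMN procedure} consists of a class $\cG_n$ of generators, a penalty $\mathrm{pen}_n:\cG_n\to\R$, and a measurable rule returning $\wh\bG\in\cG_n$ such that
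\[
\cL_n(\wh\bG)+\mathrm{pen}_n(\wh\bG)\le\inf_{\bG\in\cG_n}\{\cL_n(\bG)+\mathrm{pen}_n(\bG)\}+1 .
\]
The class, the penalty and $\cK_Z$ may depend on $n$ and on the covariates, but not on the responses.
\end{definition}

Exact minimizers are included. Randomized procedures are handled by conditioning on their random seed. The squared errors at the training covariates and in the population are
\[
\Ein(\bG)=\frac1n\sum_{i=1}^n\|g_{\bG}(Z_i)-g_X(Z_i)\|^2,\qquad
\Eout(\bG)=\int\|g_{\bG}(z)-g_X(z)\|^2\,dP_Z(z).
\]
For bounded kernels, the exponent $\alpha_1$ in \eqref{eq:rate} refers to $\E\,\Eout(\wh\bG)=O(n^{-2\alpha_1})$.

\begin{assumption}\label{as:binary}
The kernel $\cK_X$ is fixed and $\cK_X(x,x)\le1$. The response takes two values $x_+$ and $x_-$, and $\varphi(x_+)\ne\varphi(x_-)$.
\end{assumption}

\begin{assumption}\label{as:kernel}
$\cK_Z$ is the Gaussian kernel $\exp(-\|z-z'\|^2/\sigma)$ or the Laplacian kernel $\exp(-\sum_{j}|z_j-z_j'|/\sigma)$. The bandwidth $\sigma$ depends on the data only through the covariates. With probability $1-O(1/n)$ it lies in a fixed compact subset of $(0,\infty)$.
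\end{assumption}

Assumption~\ref{as:binary} does not restrict the values that a generator may output. Assumption~\ref{as:kernel} covers fixed bandwidths. By Hoeffding's inequality for U-statistics, it also covers the median heuristic on all the designs used below.

Put $u=\{\varphi(x_+)-\varphi(x_-)\}/2$ and $\bar\varphi=\{\varphi(x_+)+\varphi(x_-)\}/2$. Then $\varphi(X_i)=\bar\varphi+\xi_iu$ with a label $\xi_i\in\{\pm1\}$, and $g_X=\bar\varphi+fu$ with $f(z)=\E[\xi_1\mid Z_1=z]$. To a fitted generator we attach the bounded function
\[
\wh f=\langle g_{\wh\bG}-\bar\varphi,\,u\rangle/\|u\|^2,\qquad\text{so that}\qquad \|g_{\wh\bG}(z)-g_X(z)\|\ge\|u\|\,|\wh f(z)-f(z)| .
\]
We write $\cF_s=\{f:\|f\|_{C^s([0,1]^d)}\le1/2\}$ and give this set the topology of uniform convergence.

\subsection{The effect of deleting the diagonal}

The following lemma is the only property of the optimization that the lower bounds use. It is an instance of the familiar monotonicity of subgradients.

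\begin{lemma}\label{lem:mono}
Suppose Assumption~\ref{as:binary} holds. Let $\wh f$ and $\wh f'$ be the fits of one GMMN procedure to two label vectors $\xi$ and $\xi'$ with the same covariates. Then
\begin{equation}\label{eq:mono}
(\xi-\xi')^\top(\wh{\mathbf f}-\wh{\mathbf f}')\ \le\ \{K(\xi-\xi')\}^\top(\wh{\mathbf f}-\wh{\mathbf f}')+\|u\|^{-2}.
\end{equation}
\end{lemma}

The left-hand side comes from the deleted diagonal. If $K\xi\approx K\xi'$, then \eqref{eq:mono} says that the fit cannot move in the direction in which the labels moved. An accurate estimator has to do exactly that. Since $K$ has trace $n$, and its few largest eigenvalues account for most of the trace, there are many directions along which $K\xi$ hardly changes.

\section{Theoretical Properties}\label{sec:theory}

\subsection{A lower bound for every architecture}

The quantity $\log\det(I+K)$ is twice the information gain of Gaussian process regression \citep{srinivas}. The next theorem shows that it bounds the number of features a GMMN procedure can resolve.

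\begin{theorem}\label{th:lower}
Suppose Assumption~\ref{as:binary} holds and $Z$ is uniform on $[0,1]^d$. Let $\Gamma_n=o(n^{d/(2s+d)})$ be a deterministic sequence with $P\{\log\det(I+K)\le\Gamma_n\}\ge1/2$ for all large $n$. For every nonempty relatively open $\mathcal O\subseteq\cF_s$ there is $c>0$ with the following property. For all large $n$ and any $Q\le e^{\Gamma_n}$ GMMN procedures $\wh\bG_1,\dots,\wh\bG_Q$ that use the kernel $\cK_Z$,
\[
\sup_{f\in\mathcal O}\ \E_f\Big[\min_{q\le Q}\Ein(\wh\bG_q)\Big]\ \ge\ c\,\Gamma_n^{-2s/d}.
\]
\end{theorem}

The minimum is inside the expectation, so the bound covers any rule for selecting among the candidates, including validation. For a nonrandom class, let $H_n$ be the logarithm of the covering number of $\{g_{\bG}:\bG\in\cG_n\}$ at radius $1/n$ in the norm $\sup_z\|g(z)\|$.

\begin{corollary}\label{cor}
Suppose Assumptions~\ref{as:binary} and~\ref{as:kernel} hold and $Z$ is uniform on $[0,1]^d$. Define
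\[
(\alpha_0,r_n)=\begin{cases}\big(0,\ (\log n)^{-s(d+1)/d}\big)&\text{for the Gaussian kernel and any } s,\\[2pt]
\big(\tfrac{s}{2d},\ n^{-s/(2d)}(\log n)^{-s(d-1)/d}\big)&\text{for the Laplacian kernel and } s<d/2.\end{cases}
\]
In these two cases, every sequence of GMMN procedures has the following properties.
\begin{enumerate}
\item[(a)] $\sup_{f\in\cF_s}\E_f\,\Ein(\wh\bG)\ge c\,r_n^2$ for all large $n$.
\item[(b)] For every fixed $f$ in a residual subset of $\cF_s$, there is no $\alpha>\alpha_0$ with $\E_f\,\Ein(\wh\bG)=O(n^{-2\alpha})$.
\item[(c)] If the classes are nonrandom and $H_n=O(n^{1-2\alpha_0-\epsilon})$ for some $\epsilon>0$, then (a) and (b) also hold for $\Eout$.
\end{enumerate}
\end{corollary}

For the Gaussian kernel and classes as in (c), condition \eqref{eq:rate} therefore fails at a generic fixed $f\in\cF_s$, however large $s$ is.

\begin{remark}\label{rem:flow}
The proof of Theorem~\ref{th:lower} applies to any fitted values that satisfy \eqref{eq:mono}. One example is training with finitely many fixed latent draws, provided that $g_{\bG}(Z_i)$ is replaced by its Monte Carlo version in $\Ein$ as well. Another is early stopping in a linear model $\mathbf f=\Phi\vartheta$. With $A=K-I$, gradient flow on $\frac12(\xi-\mathbf f)^\top A(\xi-\mathbf f)$ from a fixed starting point gives, at time $t$,
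\[
A(\wh{\mathbf f}-\wh{\mathbf f}')=A\Phi\Big(\int_0^te^{-r\Phi^\top A\Phi}\,dr\Big)\Phi^\top A\,(\xi-\xi').
\]
The matrix on the right is positive semidefinite, so \eqref{eq:mono} holds.
\end{remark}

\subsection{The exact exponent for the Laplacian kernel}

\begin{theorem}\label{th:upper}
Suppose Assumptions~\ref{as:binary} and~\ref{as:kernel} hold with the Laplacian kernel, and $Z$ is uniform on $[0,1]^d$. Let
\[
\alpha^*(s)=\min\Big\{\frac{s}{2s+d},\ \frac{s}{2d}\Big\}.
\]
\begin{enumerate}
\item[(a)] There are nonrandom classes $\cG_n$, depending on $s$, over which every unpenalized GMMN procedure satisfies
\[
\sup_{f\in\cF_s}\E_f\big[\Ein(\wh\bG)+\Eout(\wh\bG)\big]\le C\,n^{-2\alpha^*(s)}(\log n)^C .
\]
\item[(b)] If $s>d/4$ and the terms $k=\ell$ are restored in \eqref{eq:loss}, then the same statement holds with $s/(2s+d)$ in place of $\alpha^*(s)$.
\end{enumerate}
\end{theorem}

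The classes are wavelet sieves. No GMMN procedure improves the exponent in (a). For $s\ge d/2$ this follows from the minimax bound of \citet{stone}. For $s<d/2$ it follows from Corollary~\ref{cor}, and the classes in (a) then also meet the entropy condition of Corollary~\ref{cor}(c). For $d/4<s<d/2$, part (b) shows that the loss of rate is caused by the deletion of the diagonal alone.

\begin{remark}
Suppose the two conditional probabilities have smoothness $s_X\le s_Y$. The minimax exponents satisfy \eqref{eq:rate} exactly when $4s_Xs_Y>d^2$. The exponents $\alpha^*(s_X)$ and $\alpha^*(s_Y)$ satisfy it exactly when $s_X(2s_Y+d)>d^2$. The two conditions agree when $s_X=s_Y$. In particular, Theorem~\ref{th:upper} confirms the expectation in Remark~3 of \citet{zhys} for binary responses, uniform covariates and $s>d/2$. What is partly lost is the ability to compensate for one rough distribution with a smooth one.
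\end{remark}

\subsection{Single-index models and the size of the test}

We recall the test of \citet{zhys}. The sample is divided into a fixed number $J\ge2$ of folds of size $n_1=n/J$. For each fold, the two generators are trained separately on the pairs $(X_i,Z_i)$ and $(Y_i,Z_i)$ from the other folds. For $i$ in the held-out fold, they produce $M$ draws $\wh X_i^{(t)}$ and $\wh Y_i^{(t)}$ at $Z_i$ from independent noise. Let
\[
\zeta_i=\Big\{\cK_X(X_i,\cdot)-\frac1M\sum_t\cK_X(\wh X_i^{(t)},\cdot)\Big\}\otimes\Big\{\cK_Y(Y_i,\cdot)-\frac1M\sum_t\cK_Y(\wh Y_i^{(t)},\cdot)\Big\}\otimes\cK_Z(Z_i,\cdot).
\]
The statistic $\wh T_J$ is the average over folds of $\{n_1(n_1-1)\}^{-1}\sum_{k\ne\ell}\langle\zeta_k,\zeta_\ell\rangle$. Each of $B$ bootstrap copies multiplies the $\zeta_i$ by independent standard normal variables. The test rejects if the fraction of copies exceeding $\wh T_J$ is less than $\gamma$.

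For $a\in[0,1]^d$ with $\sum_ja_j=1$, let $\mathcal S_s(a)=\{z\mapsto F(a^\top z):\|F\|_{C^s([0,1])}\le1/2\}$. The next theorem needs no entropy condition.

\begin{theorem}\label{th:size}
Suppose that $X$ and $Y$ satisfy Assumption~\ref{as:binary}, and that Assumption~\ref{as:kernel} holds for every bandwidth used in training and testing. Let $\alpha\in(0,1/2)$, and for the Laplacian kernel assume also that $\alpha>s/d$. Then there are an index $a$, an integer $N$, and distributions $P_{Z,n}$, each uniform on $N$ points of $[0,1]^d$, such that the following holds when $Z\sim P_{Z,n}$.
\begin{enumerate}
\item[(a)] For every sequence of GMMN procedures,
\[
\sup_{f\in\mathcal S_s(a)}P_f\{\Eout(\wh\bG)\ge n^{-2\alpha}\}\to1 .
\]
\item[(b)] Suppose $\alpha<1/4$ and the generators are trained by any GMMN procedures. For any $M,B\ge1$, possibly depending on $n$, and any fixed $\gamma\in(0,1)$,
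\[
\sup_{f_X,f_Y\in\mathcal S_s(a)}P_{f_X,f_Y}\{\text{the test rejects}\}\to1 ,
\]
where $X\indep Y\mid Z$ under $P_{f_X,f_Y}$ and the labels have conditional means $f_X$ and $f_Y$.
\end{enumerate}
\end{theorem}

An admissible $\alpha<1/4$ exists for the Gaussian kernel at every $s$ and $d$, and for the Laplacian kernel whenever $d>4s$. The procedures are allowed to know $a$, $s$ and $P_{Z,n}$.

\begin{remark}
These problems are not statistically hard. For generators with values in $\{x_+,x_-\}$, the deleted terms of \eqref{eq:loss} add up to a multiple of the least squares criterion. Least squares over a suitable net of $\mathcal S_s(a)$ has error $O(n^{-s/(2s+1)})$ for every $P_Z$ \citep[Chapter 11]{gyorfi}, which meets \eqref{eq:rate} whenever $s>1/2$. By contrast, part (a) says that the exponent a GMMN procedure can guarantee over single-index models and all designs is at most $s/d$. Adaptivity of the class to low-dimensional structure is thus not inherited by the minimizer of \eqref{eq:loss}.
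\end{remark}

\section{Conclusion}\label{sec:conclusion}

With a bandwidth of constant order, deleting the diagonal from the moment matching loss limits the accuracy of its minimizers, whatever the generator class. For binary responses and uniform covariates the limit is logarithmic for the Gaussian kernel and has a sharp polynomial exponent for the Laplacian kernel. On suitable designs it invalidates the doubly robust test. These results give a reason to keep the diagonal during training, as \citet{zys} do, while continuing to delete it from the test statistic.

Some questions remain open. Apart from Remark~\ref{rem:flow}, we treat global minimizers only. A nonlinear network stopped early may behave differently, so our results do not conflict with the simulations of \citet{zhys}. We have not shown that the test over-rejects under a fixed continuous design, nor under the Laplacian kernel when $d\le4s$. Finally, it would be useful to extend Theorem~\ref{th:upper} to continuous responses.

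\appendix

\section{Proofs of Lemma~\ref{lem:mono} and Theorem~\ref{th:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
Let $A=K-I$ and $f_{\bG}=\langle g_{\bG}-\bar\varphi,u\rangle/\|u\|^2$. Substitute $\varphi(X_i)=\bar\varphi+\xi_iu$ in \eqref{eq:loss}. The penalized loss becomes $-2\|u\|^2\xi^\top A\mathbf f_{\bG}$, plus a term free of $\xi$, plus a term free of $\bG$. Compare $\wh\bG$ with $\wh\bG'$ under the labels $\xi$, compare them again under $\xi'$, and add the two inequalities. This gives $-2\|u\|^2(\xi-\xi')^\top A(\wh{\mathbf f}-\wh{\mathbf f}')\le2$, which is \eqref{eq:mono}.
\end{proof}

The next lemma is a special case of the transportation inequality of \citet{marton}, with a worse constant. We include its short proof.

\begin{lemma}\label{lem:marton}
Let $P_0$ be a product measure on $\{\pm1\}^n$ whose coordinates equal $1$ with probabilities $p_i^0\in[1/4,3/4]$. For every law $\mu$ on $\{\pm1\}^n$ there is a coupling of $\xi\sim\mu$ and $w\sim P_0$ such that both $\E\|\E[\xi-w\mid\xi]\|^2$ and $\E\|\E[\xi-w\mid w]\|^2$ are at most $32\,\KL(\mu\|P_0)$.
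\end{lemma}

\begin{proof}
Let $p_i=\mu(\xi_i=1\mid\xi_1,\dots,\xi_{i-1})$, and let $U_i$ be independent and uniform on $[0,1]$. Set $\xi_i=1$ if and only if $U_i\le p_i$, and $w_i=1$ if and only if $U_i\le p_i^0$. Given $\xi$, the variable $U_i$ is uniform on $[0,p_i]$ or on $(p_i,1]$. Hence $P(\xi_i\ne w_i\mid\xi)\le4|p_i-p_i^0|$. In the same way, $P(\xi_i\ne w_i\mid w,\xi_1,\dots,\xi_{i-1})\le4|p_i-p_i^0|$. By Jensen's inequality, both quantities in the lemma are at most $64\sum_i\E(p_i-p_i^0)^2$. Pinsker's inequality and the chain rule bound this by $32\,\KL(\mu\|P_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We construct two label vectors that come from different functions but have nearly the same image under $K$, and then apply \eqref{eq:mono}. Let $\epsilon\in(0,1)$ be a small constant, chosen at the end. The constants $C$ below do not depend on $\epsilon$.

\medskip\noindent{\it Step 1: a prior.}
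Choose $f_0\in\mathcal O$ with $\|f_0\|_{C^s}<1/2$. Let $m=\lceil(\Gamma_n/\epsilon)^{1/d}\rceil$ and $D=m^d$. Since $\log\det(I+K)\ge\log(1+n)$, we have $m\to\infty$. Take a nonzero smooth $b:\R^d\to[0,1]$ supported in $(0,1)^d$, and let $b_1,\dots,b_D$ be its rescaled copies on the $D$ subcubes of side $1/m$. For $\theta$ uniform on $\{\pm1\}^D$, put
\[
f_\theta=f_0+\delta\sum_j\theta_jb_j,\qquad \delta=c_0m^{-s}.
\]
If $c_0$ is small, then $f_\theta\in\mathcal O$ for all $\theta$ and all large $n$. Put $R^2=n\delta^2$ and $\tau^2=R^2/D$. The growth condition on $\Gamma_n$ gives $\tau\to\infty$.

Let $\beta=\frac12\int b^2$. By Bernstein's inequality, $\beta n/D\le\|\mathbf b_j\|^2\le2n/D$ for all $j$ with probability tending to one. With probability at least $1/3$, these bounds hold together with $\log\det(I+K)\le\Gamma_n\le\epsilon D$. We fix such covariates for the rest of the proof. The vectors $\mathbf b_j$ are orthogonal, so $v=\mathbf f_\theta-\mathbf f_0$ and the labels satisfy
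\[
\beta R^2\le\|v\|^2\le2R^2,\qquad \mathrm{Cov}(\xi)\preceq(1+2\tau^2)I\preceq3\tau^2I .
\]

\medskip\noindent{\it Step 2: a summary that nearly determines $K\xi$.}
Let $S_0=K\xi+\tau\varepsilon$, where $\varepsilon\sim N(0,I)$ is independent of $(\theta,\xi)$. Let $q$ be the first index minimizing $\|\wh{\mathbf f}_q(\xi)-\mathbf f_\theta\|$, and put $S=(S_0,q)$. Write $\Lambda=\mathrm{Cov}(K\xi)/\tau^2\preceq3K^2$. Because $1+3t^2\le(1+t)^3$ for $t\ge0$, we have $\log\det(I+\Lambda)\le3\Gamma_n$. The Gaussian maximum entropy bound gives
\begin{equation}\label{eq:info}
\mathrm I(\theta,\xi;S)\le\tfrac12\log\det(I+\Lambda)+\log Q\le3\epsilon D .
\end{equation}
Comparison with the best affine predictor based on $S_0$ gives
\begin{equation}\label{eq:mmse}
\E\|K\xi-\E[K\xi\mid S]\|^2\le\tau^2\,\mathrm{tr}\{\Lambda(I+\Lambda)^{-1}\}\le\tau^2\log\det(I+\Lambda)\le3\epsilon R^2 .
\end{equation}
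Since the $\theta_j$ are independent, Pinsker's inequality and \eqref{eq:info} give
\begin{equation}\label{eq:post}
\E\|\E[v\mid S]\|^2\le2\tau^2\sum_j\E\big(\E[\theta_j\mid S]\big)^2\le4\tau^2\,\mathrm I(\theta;S)\le12\epsilon R^2 .
\end{equation}

\medskip\noindent{\it Step 3: two coupled samples.}
Let $P_0$ and $P_\theta$ be the laws of the labels under $f_0$ and $f_\theta$, and let $\mu_{\theta,S}$ be the law of $\xi$ given $(\theta,S)$. Bounding $\KL$ by $\chi^2$ in each coordinate gives $\KL(P_\theta\|P_0)\le\frac43\|v\|^2$. Together with \eqref{eq:info} and $D\le R^2$, this yields
\begin{equation}\label{eq:kl}
\E\,\KL(\mu_{\theta,S}\|P_0)=\E\,\KL(P_\theta\|P_0)+\mathrm I(\xi;S\mid\theta)\le CR^2 .
\end{equation}

Draw $S$, and then draw $\theta$ and $\theta'$ independently from the posterior given $S$. Draw $w\sim P_0$ independently of $(S,\theta,\theta')$. Given all of these, draw $\xi$ and $\xi'$ independently, using the conditional laws given $w$ in the couplings of Lemma~\ref{lem:marton} for $\mu_{\theta,S}$ and $\mu_{\theta',S}$. Both $(\theta,\xi,S)$ and $(\theta',\xi',S)$ then have the original law, and the construction is symmetric in the two samples. We have
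\[
\E[\xi-\xi'\mid\theta,\xi,S]=\E[\xi-w\mid\theta,\xi,S]+\E\big[\,\E[w-\xi'\mid w,\theta',S]\ \big|\ \theta,\xi,S\big]
\]
and $\E[\xi'-\mathbf f_0\mid S]=\E[\xi'-w\mid S]$. Lemma~\ref{lem:marton}, \eqref{eq:kl} and Jensen's inequality therefore give
\begin{equation}\label{eq:drift}
\E\|\E[\xi-\xi'\mid\theta,\xi,S]\|^2\le CR^2,\qquad \E\|\E[\xi'-\mathbf f_0\mid S]\|^2\le CR^2 .
\end{equation}

\medskip\noindent{\it Step 4: monotonicity.}
The index $q$ is part of $S$, so it is common to the two samples, and \eqref{eq:mono} applies to $\wh{\mathbf f}=\wh{\mathbf f}_q(\xi)$ and $\wh{\mathbf f}'=\wh{\mathbf f}_q(\xi')$. Put $e=\wh{\mathbf f}-\mathbf f_\theta$ and $\mathcal R^2=\E\|e\|^2$, and define $e'$ and $v'$ from the second sample. Then $\wh{\mathbf f}-\wh{\mathbf f}'=v-v'+e-e'$.

By symmetry, the left-hand side of \eqref{eq:mono} has expectation $2\E(\xi-\xi')^\top v+2\E(\xi-\xi')^\top e$. Given $S$, the variables $\theta$ and $\xi'$ are independent. Hence \eqref{eq:post} and \eqref{eq:drift} give
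\[
\E(\xi-\xi')^\top v=\E\|v\|^2-\E\big\{\E[\xi'-\mathbf f_0\mid S]^\top\E[v\mid S]\big\}\ge\beta R^2-C\sqrt\epsilon\,R^2 .
\]
Since $e$ is a function of $(\theta,\xi,S)$, the first bound in \eqref{eq:drift} gives $|\E(\xi-\xi')^\top e|\le CR\mathcal R$.

By \eqref{eq:mmse}, $\E\|K(\xi-\xi')\|^2\le12\epsilon R^2$. So the right-hand side of \eqref{eq:mono} has expectation at most $C\sqrt\epsilon\,R(R+\mathcal R)+\|u\|^{-2}$. Combining the two sides,
\[
2\beta R^2\le C\sqrt\epsilon\,R^2+CR\mathcal R+\|u\|^{-2}.
\]
Fix $\epsilon$ so that $C\sqrt\epsilon\le\beta$. As $R\to\infty$, we obtain $\mathcal R\ge cR$ for all large $n$. Finally, $\min_q\Ein(\wh\bG_q)\ge\|u\|^2\|e\|^2/n$. Averaging over the covariates shows that the Bayes risk is at least $c\delta^2\ge c\Gamma_n^{-2s/d}$.
\end{proof}

\section{Proofs of Corollary~\ref{cor} and Theorem~\ref{th:upper}}

We use the orthonormal wavelet basis of $L_2[0,1]$ due to \citet{cdv}, with regularity greater than $\max(s,1)$; see \citet[Section 4.3]{gine}. Number the levels $0,1,\dots$, with the scaling functions at level $0$. Let $\psi_{lk}$ be the tensor products, where $l\in\{0,1,\dots\}^d$ and $|l|=\sum_jl_j$. We need three standard facts.
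\begin{enumerate}
\item[(W1)] Each $l$ carries of the order of $2^{|l|}$ functions. They are bounded by $C2^{|l|/2}$, and at most $C$ of them are nonzero at any point.
\item[(W2)] Each $f\in\cF_s$ is within uniform distance $C2^{-js}$ of the span of the $\psi_{lk}$ with $\max_il_i\le j$.
\item[(W3)] For $d=1$, the squared Sobolev norm $\|h\|_{H^1}^2$ is equivalent to $\sum_{l,k}4^{l}\langle h,\psi_{lk}\rangle^2$.
\end{enumerate}
The reproducing kernel Hilbert space of $e^{-|z-z'|/\sigma}$ on $[0,1]$ has the squared norm
\[
\tfrac12\{h(0)^2+h(1)^2\}+\tfrac12\int_0^1(\sigma h'^2+h^2/\sigma),
\]
which is equivalent to $\|h\|_{H^1}^2$. The Laplacian kernel is a tensor product, so by (W3) its squared norm is equivalent to $\sum_{l,k}4^{|l|}\langle h,\psi_{lk}\rangle^2$. Now $x^\top Kx$ is the supremum of $(x^\top\mathbf h)^2$ over the unit ball of that norm. Hence, uniformly for $\sigma$ in a compact set,
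\begin{equation}\label{eq:wave}
x^\top Kx\asymp\sum_{l,k}4^{-|l|}(x^\top\boldsymbol\psi_{lk})^2,\qquad x\in\R^n .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor}]
(a) The map $\log\det(I+\cdot)$ is monotone and subadditive on positive semidefinite matrices. On a matrix of rank at most $k$ and trace at most $t$, it is at most $k\log(1+t/k)\le t$.

For the Gaussian kernel, expand
\[
\cK_Z(z,z')=e^{-\|z\|^2/\sigma}e^{-\|z'\|^2/\sigma}\sum_{r\ge0}\frac{(2z^\top z'/\sigma)^r}{r!}.
\]
The terms with $r<C\log n$ contribute a matrix of rank $O(\log^dn)$ and trace at most $n$. The other terms have total trace at most one. Thus we may take $\Gamma_n=C\log^{d+1}n$, as in \citet{srinivas}.

For the Laplacian kernel, (W1) shows that block $l$ of \eqref{eq:wave} has rank $O(2^{|l|})$ and trace $O(n2^{-|l|})$. Hence
\[
\log\det(I+K)\le C\sum_{j\ge0}(1+j)^{d-1}2^j\log(1+Cn4^{-j})\le C\sqrt n\,(\log n)^{d-1}.
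\]
This is $o(n^{d/(2s+d)})$ when $s<d/2$. Theorem~\ref{th:lower} now gives (a).

(b) For each $n$, the risk $\E_f\Ein(\wh\bG)$ is continuous in $f$. Indeed, $\Ein$ is bounded and Lipschitz in $f$, and the law of the sample is continuous in total variation. For rational $\alpha>\alpha_0$ and an integer $j$, the set of $f$ whose risk is at most $jn^{-2\alpha}$ for all $n$ is therefore closed. It has empty interior by Theorem~\ref{th:lower}. The complement of these countably many sets is residual, and it is dense because $\cF_s$ is compact.

(c) For a fixed generator, $W=\|g_{\bG}(Z)-g_X(Z)\|^2$ lies in $[0,4]$. Hence $\E e^{W/4}\le\exp\{(e-1)\E W/4\}\le\exp(\E W/2)$. It follows that $\E\exp\{n(\Ein(\bG)-2\Eout(\bG))/4\}\le1$. Summing over a net and using Jensen's inequality gives
\[
\E\,\Ein(\wh\bG)\le2\,\E\,\Eout(\wh\bG)+C(1+H_n)/n .
\]
The last term is $O(n^{-2\alpha_0-\epsilon}+n^{-1})$, so (a) and (b) transfer to $\Eout$.
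\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
In case (a), let $A=K-I$ and $2^L\asymp\min\{n^{d/(2s+d)},\sqrt n/\log n\}$. In case (b), let $A=K$ and $2^L\asymp n^{d/(2s+d)}$. Let $\mathcal V$ be the span of the $\psi_{lk}$ with $|l|\le L$. Its dimension $D\asymp2^LL^{d-1}$ is $O(n^{2/3-\epsilon})$ for some $\epsilon>0$ in both cases.

For each $h\in\mathcal V$ with $\|h\|_\infty\le1$, let $\cG_n$ contain the generator that outputs $x_\pm$ with probability $\{1\pm h(z)\}/2$. Its loss is $\|u\|^2(\xi-\mathbf h)^\top A(\xi-\mathbf h)$, and $H_n=O(D\log n)$. We show that the least squares fit belongs to this class, and that the GMMN fit is close to it.

\medskip\noindent{\it Step 1: approximation and concentration.}
Let $\Pi$ be the $L_2$ projection onto $\mathcal V$. By (W1), its norm as an operator on bounded functions is $O(L^d)$. Thus (W2), with $j=\lfloor L/d\rfloor$, gives $\|f-\Pi f\|_2\le C2^{-Ls/d}$ and $\|f-\Pi f\|_\infty=o(1)$. Define
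\[
\Psi=(\psi_{lk})_{|l|\le L},\qquad \Psi_\perp=(2^{L-|l|}\psi_{lk})_{|l|>L},\qquad\bar\Psi=(\Psi,\Psi_\perp).
\]
By (W1), $\sup_z\|\bar\Psi(z)\|^2\le CD$. The operator $\Sigma=\E\bar\Psi(Z)\bar\Psi(Z)^\top$ is diagonal, has norm one, and equals the identity on the first block. The residuals $r_i=\xi_i-\Pi f(Z_i)$ satisfy $|r_i|\le2$, $\E r_i\Psi(Z_i)=0$ and $\|\E r_i\Psi_\perp(Z_i)\|\le\|f-\Pi f\|_2$.

Put $\omega=\sqrt{D\log n/n}$ and $\rho=2^{-Ls/d}+\omega$. Let $\wh\Sigma$ be the sample version of $\Sigma$, and let $\bar r=n^{-1}\sum_ir_i\Psi(Z_i)$. With probability $1-O(1/n)$, the bandwidth lies in its compact set and
\begin{gather*}
\|\wh\Sigma-\Sigma\|\le C\omega,\qquad
\Big\|\frac1n\sum_ir_i\bar\Psi(Z_i)-\E r_1\bar\Psi(Z_1)\Big\|\le C\omega,\\
\max_{|l|\le L,\,k}|\bar r_{lk}|\le C\sqrt{\log n/n}.
\end{gather*}
The second bound follows from the bounded differences inequality, and the third from Bernstein's inequality. The first follows from Lemma~1 of \citet{oliveira}. That lemma states that for i.i.d.\ vectors of norm at most $b$ with $\|\Sigma\|\le1$,
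\[
P(\|\wh\Sigma-\Sigma\|\ge t)\le(2n)^2\exp\{-nt^2/(16b^2+8b^2t)\}.
\]
The bound is free of the dimension, so it applies to $\bar\Psi$ by truncation. We work on this event.

\medskip\noindent{\it Step 2: the least squares fit is feasible.}
The least squares fit over $\mathcal V$ is $\wt f=\Pi f+\vartheta^\top\Psi$, where $\vartheta=\wh\Sigma_{11}^{-1}\bar r$ and $\wh\Sigma_{11}$ is the first block of $\wh\Sigma$. We have $\|\vartheta\|\le C\omega$ and $\|\vartheta-\bar r\|\le C\omega^2$. By (W1),
\[
\|\vartheta^\top\Psi\|_\infty\le CL^d2^{L/2}\sqrt{\log n/n}+C\sqrt D\,\omega^2=o(1).
\]
Hence $\|\wt f\|_\infty\le1$ for large $n$. The residual $\wt r=\xi-\wt{\mathbf f}$ satisfies $\sum_i\wt r_i\Psi(Z_i)=0$, and Step 1 gives $\|n^{-1}\sum_i\wt r_i\Psi_\perp(Z_i)\|\le C\rho$. By \eqref{eq:wave},
\begin{equation}\label{eq:res}
\wt r^\top K\wt r\le C4^{-L}n^2\rho^2 .
\end{equation}

\medskip\noindent{\it Step 3: the minimizer is close to it.}
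Let $h=\wh f-\wt f\in\mathcal V$. From \eqref{eq:wave} and $\|\wh\Sigma_{11}-I\|\le1/2$,
\begin{equation}\label{eq:coer}
\mathbf h^\top K\mathbf h\ge c\,4^{-L}n^2\|h\|_2^2,\qquad\|\mathbf h\|^2\le2n\|h\|_2^2 .
\end{equation}
In case (a) we have $4^L=o(n)$, so $\mathbf h^\top A\mathbf h\ge\frac12\mathbf h^\top K\mathbf h$ for large $n$. In case (b) this is trivial. Since $\wt r^\top\mathbf h=0$, comparing the losses of $\wh f$ and $\wt f$ gives
\[
\tfrac12\mathbf h^\top K\mathbf h\le\mathbf h^\top A\mathbf h\le2\,\wt r^\top K\mathbf h+\|u\|^{-2}.
\]
By the Cauchy--Schwarz inequality, $\mathbf h^\top K\mathbf h\le C(\wt r^\top K\wt r+1)$. Now \eqref{eq:res} and \eqref{eq:coer} give $\|h\|_2^2\le C(\rho^2+4^L/n^2)\le C\rho^2$.

Therefore $\wh f-\Pi f$ has norm $O(\rho)$ in both the population and the empirical $L_2$ norm. The squared empirical norm of $f-\Pi f$ has expectation $\|f-\Pi f\|_2^2\le C\rho^2$. Off the event of Step 1 both errors are bounded. The total risk is thus $O(\rho^2)$, and the two choices of $L$ give the stated rates.
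\end{proof}

\section{Proof of Theorem~\ref{th:size}}

Large errors alone do not imply that the test rejects, because the errors of the two generators could be orthogonal. We show that each error vector is spread out so widely that near-orthogonality is improbable.

\medskip\noindent{\it Step 1: the design.}
Choose $\beta>0$ such that $\kappa=\alpha-\beta s>0$. For the Laplacian kernel, require also $\beta>1/d$. Let $h=n^{-\beta}$. For a large fixed integer $m$, let $P_{Z,n}$ be uniform on the $N=3m^d$ points
\[
\{z_1,\dots,z_N\}=\big\{t(1,\dots,1)+hk:\ t\in\{0,\tfrac13,\tfrac23\},\ k\in\{0,\dots,m-1\}^d\big\}.
\]
Three clusters are used so that the median distance is of constant order. Let $a$ be proportional to $(1,m,\dots,m^{d-1})$. The numbers $a^\top z_j$ are at least $ch$ apart. Put $\delta=c_0h^s$ with $c_0$ small. Interpolation by disjoint bumps shows that every vector in $[-\delta,\delta]^N$ is the vector of values of some member of $\mathcal S_s(a)$. From now on we identify functions with their vectors of values in $\R^N$, and we draw $f$ uniformly from this cube.

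Let $G=(\cK_Z(z_j,z_{j'}))_{j,j'\le N}$. We claim that, uniformly for $\sigma$ in a compact set,
\begin{equation}\label{eq:split}
G=G_1+G_2,\qquad\mathrm{rank}\,G_1\le N_0,\qquad\|G_2\|=o(1/n),
\end{equation}
where $N_0$ does not depend on $n$ and $N_0/N\to0$ as $m\to\infty$. The matrix $G$ is at most three times its block diagonal part in the semidefinite order. By the min-max theorem, it suffices to find, in each cluster, a subspace of codimension at most $N_0/3$ on which the quadratic form has norm $o(1/n)$.

For the Laplacian kernel, a diagonal block equals $G_0^{\otimes d}$, where $G_0=\mathbf1\mathbf1^\top+O(h)$ is an $m\times m$ matrix. On $(\mathbf 1^\perp)^{\otimes d}$ the form has norm $O(h^d)=o(1/n)$. So we may take $N_0=3\{m^d-(m-1)^d\}$. For the Gaussian kernel, fix an integer $r>1/\beta$, and take the vectors orthogonal to all polynomials of degree less than $r$ on the cluster. By Taylor's theorem the form has norm $O(h^r)=o(1/n)$ there. So we may take $N_0=3r^d$. This proves \eqref{eq:split}. We fix $m$ so large that
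\begin{equation}\label{eq:largeN}
\kappa N>2N_0+1 .
\end{equation}

We condition on all covariates. With probability tending to one, every bandwidth lies in its compact set and every $z_j$ occurs at least $cn$ times in every fold. We assume this below.

\medskip\noindent{\it Step 2: the error vector is spread out.}
Let $W$ be the diagonal matrix of the counts of the $z_j$ in the training sample, and let $y\in\R^N$ be the vector of mean labels at these points. Put $\Delta=\wh f-f$. For $n^{-1/2}\log n\le\rho\le1$, the event $\mathcal A=\{\|y-f\|\le\rho\}$ has probability tending to one. We claim that, uniformly over Borel sets $T\subset\R^N$ of diameter at most $C_1\rho$,
\begin{equation}\label{eq:small}
P(\Delta\in T,\ \mathcal A)\le\pi_n:=Cn^{2N_0}(\rho/\delta)^N ,
\end{equation}
where $C$ depends on $C_1$.

The vector $G_1Wy$ lies in a ball of radius $Cn$ in a space of dimension at most $N_0$. Partition this ball into at most $Cn^{2N_0}$ cells of diameter at most $\rho$. Consider two outcomes $(f,\xi)$ and $(f',\xi')$ in $\{\Delta\in T\}\cap\mathcal A$ that fall in the same cell, and put $t=y-y'$. Then
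\[
\wh f-\wh f'=t+O(\rho),\qquad \|GWt\|\le\rho+o(1)\|t\|,
\]
where the second bound uses \eqref{eq:split}. In the present notation, \eqref{eq:mono} reads
\[
t^\top W(\wh f-\wh f')\le(GWt)^\top W(\wh f-\wh f')+\|u\|^{-2}.
\]
Since $cnI\preceq W\preceq nI$ and $n\rho^2\ge1$, it follows that $\{c-o(1)\}\|t\|^2\le C\rho\|t\|+C\rho^2$. Hence $\|t\|\le C\rho$, and so $\|f-f'\|\le C\rho$. Each cell is thus compatible only with vectors $f$ in a set of diameter $C\rho$. Such a set has prior mass at most $C(\rho/\delta)^N$. Summing over the cells proves \eqref{eq:small}.

To prove part (a), take $\rho=n^{-\alpha}$. The event $\Eout(\wh\bG)<\rho^2$ implies $\|\Delta\|\le C\rho$. By \eqref{eq:small} and \eqref{eq:largeN}, its probability is at most $Cn^{2N_0-\kappa N}+o(1)\to0$. This probability is an average over the prior, so (a) follows.

\medskip\noindent{\it Step 3: the two errors are not nearly orthogonal.}
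Now let $\alpha<1/4$ and $\rho=n^{-2\alpha}$, so that $n\rho^2$ grows polynomially. Draw $f_X$ and $f_Y$ independently from the prior. Let $\Delta_X$ and $\Delta_Y$ be the errors of the generators used on the first fold, and let $\mathcal A_X$ and $\mathcal A_Y$ be their events from Step 2. Given the covariates, $(\Delta_X,\mathcal A_X)$ and $(\Delta_Y,\mathcal A_Y)$ are independent.

Let $\lambda_j\in[c,1]$ be $\cK_Z(z_j,z_1)$ times the relative frequency of $z_j$ in the first fold. Here $\cK_Z$ is the kernel used for testing on that fold. Put $U=(\lambda_j\Delta_{X,j})_j$ and $V=\Delta_Y$. We claim that
\begin{equation}\label{eq:anti}
P(|U^\top V|\le\rho)\to0 .
\end{equation}

We use the argument of \citet{chor}. Let $\bar U=\lfloor U/\rho\rfloor$ and $\bar V=\lfloor V/\rho\rfloor$ coordinatewise, and let $p\asymp\rho^{-1}\log n$ be a prime. Because $U$ and $V$ are bounded, reduction modulo $p$ is injective on the ranges of $\bar U$ and $\bar V$ for large $n$. For $x\in\mathbb Z_p^N$, let $\mu(x)=P(\bar U\equiv x,\mathcal A_X)$ and $\nu(x)=P(\bar V\equiv x,\mathcal A_Y)$. By \eqref{eq:small}, both functions are at most $\pi_n$, so their Euclidean norms are at most $\sqrt{\pi_n}$. For $k\not\equiv0$, the Cauchy--Schwarz inequality and Parseval's identity give
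\[
\Big|\sum_{x,x'}\mu(x)\nu(x')\,e^{2\pi\mathrm i\,k\,x^\top x'/p}\Big|\le p^{N/2}\pi_n .
\]
By Fourier inversion, each value of $\bar U^\top\bar V$ occurs together with $\mathcal A_X\cap\mathcal A_Y$ with probability at most $1/p+p^{N/2}\pi_n$. The event $|U^\top V|\le\rho$ implies $|\bar U^\top\bar V|\le C/\rho$. Since $\sqrt\rho/\delta\le Cn^{-\kappa}$, its probability is at most
\[
o(1)+\frac C\rho\Big(\frac1p+p^{N/2}\pi_n\Big)\le o(1)+\frac{C}{\log n}+C(\log n)^{N/2}\,n^{1/2+2N_0-\kappa N}.
\]
This tends to zero by \eqref{eq:largeN}, which proves \eqref{eq:anti}.

\medskip\noindent{\it Step 4: the test rejects.}
Let $\bar\zeta$ be the average of the $\zeta_i$ over the first fold. Let $u_X$ and $u_Y$ be the vectors $u$ for the two responses. Given the covariates, $f_X$, $f_Y$ and the training data, these $\zeta_i$ are independent and have norm at most $4$. Their first two factors are independent of each other. Hence
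\[
\big\langle\bar\zeta,\ u_X\otimes u_Y\otimes\cK_Z(z_1,\cdot)\big\rangle=\|u_X\|^2\|u_Y\|^2\,U^\top V+O_P(n^{-1/2}).
\]
By \eqref{eq:anti}, $\|\bar\zeta\|\ge c\rho$ with probability tending to one. On every fold,
\[
\sum_{k\ne\ell}\langle\zeta_k,\zeta_\ell\rangle\ge\Big\|\sum_k\zeta_k\Big\|^2-16n_1 .
\]
Therefore $\wh T_J\ge c\rho^2-C/n\ge c\rho^2/2$ with probability tending to one.

Given the data and the generated draws, each bootstrap copy has mean zero and variance at most $C/n^2$. On the event just described, it exceeds $\wh T_J$ with probability at most $C/(n\rho^2)^2\to0$. By Markov's inequality, the fraction of copies that exceed $\wh T_J$ is less than $\gamma$ with probability tending to one, uniformly in $B$. The rejection probability averaged over the prior thus tends to one, and so does its supremum. \qed

\end{document}
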